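# RELAY: Learning Graph Indexes from Self-Labels under Log-Concave Workloads

Claude

*Autonomous unpublished manuscript*

## Abstract

Query-aware vector indexes learn from labeled queries, and one exact label can cost a scan of the corpus. An index's own answers are much cheaper, but they omit exactly the neighbors it needs to learn. We prove that such self-labels nevertheless suffice, for any Euclidean corpus in any dimension, under three conditions. The workload is log-concave. Navigation uses at most $H$ randomized comparisons with noise level $\eta$. The initial index finds each vector on at least a $\delta$ fraction of the queries that should return it.

Under these conditions the true miss rate is at most $O(H/(\eta^2\delta))$ times a loss that is observable without ground truth, up to an exponentially small term. Our algorithm RELAY uses no exact labels and reaches expected miss rate $\varepsilon+O(H/(\eta^2\delta))\cdot\mathrm{opt}$. Here $\mathrm{opt}$ measures the misses of the best $M$ additional edges per node, followed for one hop, on a logarithmically longer neighbor list. RELAY may store more than $M$ edges per node. When the search cost and the parameters are polylogarithmic, it trains with $n\,\mathrm{polylog}\,n$ distance evaluations. Without log-concavity, the same task can require $\Omega(n^2)$ evaluations. The guarantees cover the exact nearest neighbor, and those top-$k$ neighbors that lie within a chosen noise floor of it.

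## 1 Introduction

Graph indexes such as HNSW [2] answer nearest-neighbor queries by following edges toward the query. Query-aware methods improve them by adding edges that past queries would have needed [1, 3, 4]. Identifying these edges appears to require the true neighbors of the past queries. With as many training queries as corpus vectors, brute-force labeling takes quadratic work.

Li, Koudas, and Mittal [1] report a striking alternative. Their system REWEAVE treats the search's own answer as the label. On a product-search stream, it raises recall@100 from 0.745 to 0.979 without any exact labels. Their mixed-feedback theorem does not explain this gain. It assumes that the bias from self-labels is already less than half of the margin between selected and excluded edges. The basic question therefore remains: **why should an index that is often wrong be able to correct itself?**

In general it cannot, because the search may fail on the same queries every time. We show that geometry rules this out for a broad class of workloads. The queries whose nearest neighbor is $v$ form a convex cell. If the search finds $v$ in one part of the cell and misses it in another, a boundary separates the two parts. Near that boundary, two randomized runs disagree, and the successful run supplies a correct label for the other.

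The difficulty is to show that many queries lie near the boundary. Cells can be extremely thin, the dimension is arbitrary, and the search may follow any graph. We prove a bound in which none of these appears.

Our contributions, under the conditions made precise in §2, are:

- **A label-free bound on missed neighbors** (Theorem 1). For log-concave workloads and noisy navigation, an observable loss controls the true miss rate on every vector that the initial index finds often enough. Regret guarantees for this loss become recall guarantees, including under drift.
- **An efficient self-labeled learner** (Theorem 2). In the same setting, RELAY turns weak recall into near-perfect recall whenever a bounded-degree, one-hop repair of the index is sufficiently accurate. Alternatively, $O(n/(\varepsilon k))$ exact labels replace the assumption on initial recall (Theorem 4).
- **A quadratic lower bound** (Theorem 3). Without log-concavity, no learner restricted to distance evaluations can match Theorem 2.

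The paper is theoretical. Proofs are in the appendices.

## 2 Background and Problem Formulation

### 2.1 Neighbors and miss rate

The corpus $X\subset\mathbb R^d$ consists of $n\ge k$ distinct points. Distance ties are broken by ID. Let $\operatorname{top}_k(q,Y)$ be the $k$ members of $Y$ closest to $q$, or all of $Y$ if it has fewer. Fix a *noise floor* $\sigma>0$ and put

$$
\Delta(q,u)=\|q-u\|^2+\sigma^2,\qquad
V_v=\{q:\|q-v\|^2\le\Delta(q,u)\text{ for all }u\in X\}.
$$

The neighbors that we count are

$$
N_k(q)=\{v\in\operatorname{top}_k(q,X):q\in V_v\}.
$$

For $k=1$ this is the exact nearest neighbor, however small $\sigma$ is. For larger $k$ it is the whole top-$k$ set whenever the first and $k$th squared distances differ by at most $\sigma^2$.

A search produces a candidate set $O(q)$ and returns $\operatorname{top}_k(q,O(q))$, using exact distances for this last ranking. Thus it returns every member of $N_k(q)\cap O(q)$. Over a random query and the search's randomness, define

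$$
\pi_v=\Pr[v\in N_k(q)],\qquad m_v=\Pr[v\in N_k(q)\setminus O(q)],\qquad
\mathrm{miss}=\frac1k\sum_v m_v .
$$

When $N_k$ is the whole top-$k$ set, $\mathrm{miss}$ is one minus expected recall@$k$.

### 2.2 Workload and navigation

**Assumption 1 (Log-concave workload).** Queries are independent draws from an unknown log-concave probability measure $\mu$ on $\mathbb R^d$.

Examples include Gaussians with any covariance and uniform distributions on convex bodies. The measure may lie in a subspace and need not resemble the corpus. Section 4.2 treats mixtures.

**Assumption 2 (Noisy navigation).** Fix $H\ge1$ and $0<\eta\le1/2$. While choosing its output set, the search accesses $q$ through at most $H$ steps, each of one of two kinds:

- *Select.* From a list of nodes, draw $u$ with probability proportional to $\Delta(q,u)^{-1/\eta}$.
- *Read.* For one node $u$, observe $\ln\Delta(q,u)+\eta\xi$, with a fresh $\xi\sim\mathcal N(0,1)$.

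We call such a procedure a *noisy search*. Its graph, entry rule, internal randomness, and stopping rule are arbitrary. Greedy search becomes a noisy search when each choice of the closest neighbor is replaced by a selection. Then $H$ counts hops, regardless of the degree. Throughout,

$$
\Gamma=1600\,H/\eta^2 .
$$

### 2.3 The initial index

A *seed source* is a fixed, possibly randomized procedure returning a set $O_0(q)$. Typically it is the existing index, and it need not be noisy. For $\delta\in(0,1]$, let

$$
s_v=\Pr[v\in N_k(q)\cap O_0(q)],\qquad
\mathrm{blind}_\delta=\frac1k\sum_{v:\ s_v<\delta\pi_v}\pi_v .
$$

So $\mathrm{blind}_\delta=0$ if every vector is found on at least a $\delta$ fraction of its queries. Which queries succeed is unrestricted.

### 2.4 Benchmark

A *locator* is a fixed noisy search that outputs a set $U(q)$ of between one and $b\le n$ nodes, such as its final beam. For a directed graph $G$ on $X$, let $G[U]$ consist of $U$ and its out-neighbors. For a degree budget $M\ge1$ and a label size $K\ge k$, define

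$$
\mathrm{opt}=\min_{G:\ \text{out-degree}\le M}\ \frac1k\,\mathbb E\,\big|N_K(q)\setminus G[U(q)]\big| .
$$

This is the best one-hop repair of the locator, chosen with full knowledge of the workload and of all true neighbors.

## 3 The RELAY Algorithm

Each node owns one or more buffers of candidate neighbors. A *probe* runs the locator and opens one uniformly random buffer at each node of $U(q)$. Its candidate set is the union of the opened buffers.

> **Algorithm 1: RELAY.** Input: a locator, a seed source, a label size $K$, and a training length $T$.
>
> **Allocation.** Run the locator on $\lceil n/b\rceil$ queries. If it outputs node $u$ on $c_u$ of them, give $u$ exactly $1+c_u$ buffers, each initially $\{u\}$.
>
> For each of $T$ further queries $q$:
>
> 1. **Search.** Make two independent probes, obtaining $O$ and $O'$.
> 2. **Self-label.** Set $L=\operatorname{top}_K(q,\ O\cup O'\cup O_0(q))$.
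> 3. **Relay.** Insert $L$ into every buffer opened by either probe.
>
> **Serving.** Make one probe and return its $k$ closest candidates.

The buffers are modeled on the neighbor buffer of [1]. The second probe lets a vector pass from a node that knows it to one that does not. Giving popular nodes several buffers keeps each scan short. RELAY never checks whether a label is correct. A wrong label adds scanning work, but it cannot displace a true neighbor from an answer.

## 4 Theoretical Analysis

### 4.1 When Self-Labels Expose Missed Neighbors

For any noisy search, let $O$ and $O'$ be independent runs on the same query. Its *self-label loss* is

$$
\mathrm{loss}=\frac1k\,\mathbb E\,\big|\operatorname{top}_K(q,\ O\cup O'\cup O_0(q))\setminus O\big| .
$$

It counts the improvements that a second run or the seed source makes to the first run. Estimating it requires no ground truth.

**Theorem 1 (Self-label loss controls true misses).** *Under Assumptions 1 and 2, for every corpus, seed source, $K\ge k$, and $\delta\in(0,1]$,*

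$$
\mathrm{miss}\ \le\ \mathrm{blind}_\delta+\frac{\Gamma}{\delta}\Big(5\,\mathrm{loss}+32\,e^{-K/(8k)}\Big).
$$

Thus an index with small self-label loss has few misses outside the blind spots of the seed source. The factor $\Gamma$ does not depend on $n$, $d$, $\sigma$, or the workload.

The theorem also applies while the graph and the workload change. Before query $t$, a learner chooses a noisy search $\mathcal A_t$, which may draw its graph at random. Given the past, $q_t$ has some log-concave distribution. One run $O'_t$ of $\mathcal A_t$ gives the label $L_t=\operatorname{top}_K(q_t,O'_t\cup O_0(q_t))$. Every search $\mathcal A$ then has a loss

$$
\ell_t(\mathcal A)=\tfrac1k\,\mathbb E\,\big|\operatorname{top}_K(q_t,L_t\cup O_{\mathcal A})\setminus O_{\mathcal A}\big|,
$$

where the expectation is over a fresh run $O_{\mathcal A}$ on $q_t$.

**Corollary 1 (From regret to recall).** *In this setting, suppose $\mathbb E\sum_{t\le T}[\ell_t(\mathcal A_t)-\ell_t(\mathcal A^*)]\le\mathrm{Reg}$ for a fixed search $\mathcal A^*$. Let $e^*$ be the time average of $\frac1k\mathbb E|\operatorname{top}_K(q_t,X)\setminus O_{\mathcal A^*}|$. Then*

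$$
\frac1T\sum_{t\le T}\mathbb E\big[\mathrm{miss}_t-\mathrm{blind}_{\delta,t}\big]
\le\frac\Gamma\delta\Big(5e^*+\frac{5\,\mathrm{Reg}}T+32e^{-K/(8k)}\Big).
$$

The corollary permits multi-hop search and a hard degree cap. It is a reduction and does not itself supply an efficient learner. For one-hop repairs, RELAY is such a learner.

### 4.2 The Learning Guarantee and Its Cost

For $\varepsilon,\delta\in(0,1]$ and a sufficiently large absolute constant $c$, set

$$
K=\Big\lceil 8k\ln\frac{1600\,\Gamma}{\varepsilon\delta}\Big\rceil,\qquad
T=2\Big\lceil \frac{c\,\Gamma^2\,nM}{\varepsilon\delta k}\,\ln(3n)\,\ln\frac2{\varepsilon\delta}\Big\rceil. \tag{1}
$$

**Theorem 2 (Learning without exact labels).** *Suppose Assumption 1 holds and the locator satisfies Assumption 2. With the parameters (1), RELAY produces an index with*

$$
\mathbb E[\mathrm{miss}]\ \le\ \mathrm{blind}_\delta+\varepsilon+\frac{96\,\Gamma}{\delta}\,\mathrm{opt}.
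$$

*Each probe, during or after training, scans at most $b+2b^2KT/n$ buffer entries in expectation.*

Suppose that $H$, $1/\eta$, $b$, $M$, $1/\varepsilon$, $1/\delta$, and the costs of the locator and seed source are polylogarithmic in $n$. Then training takes $n\,\mathrm{polylog}\,n$ distance evaluations and serving takes $\mathrm{polylog}\,n$, both in expectation. The theorem needs no margin between edge values, no bound on label bias, and no assumption that useful edges are ever proposed.

**The benchmark term.** The bound is informative only when $\mathrm{opt}$ is small compared with $\delta/\Gamma$. Misses caused by noise can be reduced by repetition. Suppose some degree-$M$ graph reaches each $v\in N_K(q)$ with probability at least $1/2$, for every $q$ in the workload's support. Use the union of $R$ runs as the locator. This multiplies $H$ and $b$ by at most $R$ and gives $\mathrm{opt}\le(K/k)2^{-R}$. A logarithmic $R$ then makes the benchmark term at most $\varepsilon$.

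**Mixtures.** Theorems 1, 2, and 4 extend to mixtures of $J$ log-concave components with arbitrary weights. In the proofs, treat each pair consisting of a vector and a component as a separate target, and define $\mathrm{blind}_\delta$ over these pairs. The training length and the number of exact labels grow by a factor $J$. The learner never identifies the components.

**Returning to a degree cap.** RELAY's buffers can exceed $M$ entries, but they can label fresh queries for any other index learner. Suppose $N_k$ is the whole top-$k$ set. Then the expected recall of any index against these labels differs from its true recall by at most RELAY's miss rate, as in the self-feedback bias lemma of [1]. Maximizing the former over any class of capped graphs loses at most twice that rate.

### 4.3 Why the Workload Matters

**Theorem 3 (Quadratic cost without log-concavity).** *For infinitely many $n$, there is a distribution over Euclidean instances with*

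$$
k=b=M=1,\qquad H=O(\log n),\qquad 1/\eta=O(\log^2n),\qquad \mathrm{blind}_{1/4}=0,\qquad \Gamma\cdot\mathrm{opt}=o(1),
$$

*whose locator and seed source each cost $O(\log n)$ evaluations, and for which the following holds. Suppose a learner accesses queries only through their distances to corpus points. If it uses $o(n^2)$ evaluations in training and $o(n)$ per served query, both in expectation, then its expected miss rate is at least $1/5$ for large $n$.*

These instances meet every hypothesis of Theorem 2 except log-concavity. RELAY also needs the other two ingredients. With a deterministic locator and $b=1$, both probes stop at the same node, so nothing passes between nodes. A vector that neither the locator nor the seed source ever outputs is never returned.

## 5 Replacing Initial Recall by Sparse Exact Labels

Exact labels can remove blind spots. They are needed only to discover vectors, after which self-labels find the edges.

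**Theorem 4 (Sparse exact feedback).** *Under the assumptions of Theorem 2, use (1) with $\delta=1$. Let $O_0(q)=\operatorname{top}_K(q,X)$ on the first $T_0=\lceil 2n/(\varepsilon k)\rceil$ training queries, and let $O_0(q)$ be empty afterward. Then*

$$
\mathbb E[\mathrm{miss}]\le2\varepsilon+96\,\Gamma\cdot\mathrm{opt},
$$

*with the same scanning bound as in Theorem 2.*

The number of exactly labeled queries is independent of the dimension, the noise level, the search length, and the degree $M$.

## 6 Related Work

Clarkson [5] used training queries to construct a nearest-neighbor structure. RoarGraph [3] builds a graph from the neighborhoods of sampled queries. EnhanceGraph [4] attaches repair edges to the endpoints of a frozen search, which is the architecture behind our benchmark. Its targets come from verified failures or heuristically generated queries. NN-Descent [6] improves a neighbor graph using its own current neighbors. Worst-case lower bounds for graph search [7] motivate comparing against an instance-dependent benchmark.

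REWEAVE [1] is the closest work. Its mixed-feedback theorem recovers a specified graph when label bias is below a selection margin and every compared edge is evaluated infinitely often. We bound true recall starting from labels that may be wrong on most queries. We know of no earlier guarantee of this kind for graph indexes.

The idea that disagreement between two views can amplify a weak predictor comes from co-training [8]. Balcan, Blum, and Yang [9] identified expansion as a sufficient condition. Wei et al. [10] and Lang et al. [12] developed expansion-based analyses of self-training and weak supervision. Wei et al. also derive expansion from isoperimetry for Gaussian and log-concave classes under Euclidean perturbations, with separation between classes. Frei et al. [11] prove weak-to-strong guarantees for linear classifiers in isotropic mixtures. Our classes are adjacent cells of arbitrary shape. The new step is to prove that noise in distance comparisons gives uniform expansion on all of them.

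The proofs use localization [13, 14], cross-ratio isoperimetry [15], random sampling in the style of Clarkson and Shor [16], expander pruning (see [17]), and a standard rumor-spreading estimate (see [18]).

## 7 Conclusion

With a log-concave workload and noisy navigation, an index that sometimes finds a vector can detect that it misses that vector elsewhere. If an accurate one-hop repair exists, it can also correct those misses from its own answers.

Our constants are large, and we analyze RELAY rather than the unmodified REWEAVE system. Distributions spread over a sphere, such as normalized embeddings, are not log-concave. We do not know whether the factor $\Gamma/\delta$ on the benchmark is necessary, or whether every efficient learner needs seeds under Assumption 1.

## Appendix A: Disagreement Inside a Convex Cell

### A.1 Stability of noisy search

Put $\Lambda=\sqrt H/(2\eta)\ge1$, so that $\Gamma=6400\Lambda^2$. Define

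$$
\rho(q,q')=\max_{u\in X}|\ln\Delta(q,u)-\ln\Delta(q',u)|.
$$

**Lemma A.1.** *Let $p(q)$ be the probability that a noisy search on $q$ has its output in a fixed set. Then $|p(q)-p(q')|\le\Lambda\rho(q,q')$. In particular, $p$ is continuous.*

*Proof.* Write $\rho=\rho(q,q')$, and condition on the internal randomness and the earlier steps. For a read, the two Gaussian laws have relative entropy at most $\rho^2/(2\eta^2)$. For a selection, the laws satisfy $P'(u)\propto P(u)e^{g(u)}$ with $|g|\le\rho/\eta$. Hoeffding's lemma gives

$$
\mathrm{KL}(P\|P')=\ln\mathbb E_Pe^{g}-\mathbb E_Pg\le\rho^2/(2\eta^2).
$$

By the chain rule, the whole runs have relative entropy at most $H\rho^2/(2\eta^2)$. Pinsker's inequality finishes the proof. ∎

### A.2 Two published tools

**Localization** ([13], in the form that follows from [14]). Let a log-concave probability measure be supported on a compact convex set $F$. Suppose two continuous functions on $F$ both have positive integral. Then both have positive integral under some log-concave probability measure supported on a segment or a point of $F$.

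**Cross-ratio isoperimetry** ([15], in dimension one). For $x<y$ in $I=[\alpha,\alpha']$, let

$$
\chi(x,y)=\chi(y,x)=\frac{(y-x)(\alpha'-\alpha)}{(x-\alpha)(\alpha'-y)} .
$$

Let $\nu$ have a log-concave density with support $I$, and partition $I$ into measurable sets $A,B,W$. If $\chi\ge\chi_0$ on $A\times B$, then $\nu(W)\nu(I)\ge\chi_0\,\nu(A)\nu(B)$.

### A.3 The cell inequality

**Lemma A.2.** *Let $\mu$ be log-concave, let $C\subseteq V_v$ be a convex Borel set, and let $p$ be as in Lemma A.1. Then*

$$
\min\Big\{\int_Cp\,d\mu,\ \int_C(1-p)\,d\mu\Big\}\le\Gamma\int_Cp(1-p)\,d\mu .
$$

*Proof.* **Reduction to a segment.** Suppose the inequality fails. Then $p-\Gamma p(1-p)$ and $1-p-\Gamma p(1-p)$ both have positive integral over $C$, and hence over its intersection with a large ball. The set $V_v$ is closed, so localization gives a log-concave probability measure $\nu$ on a segment or point of $V_v$ for which the inequality also fails. A point is impossible because $\Gamma\ge2$.

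Parametrize the support of $\nu$ by arc length as $q_t$, $t\in[t_-,t_+]$, and let $f$ be its density. Let $t_0$ be the parameter of the projection of $v$ onto this line. For every $u\in X$,

$$
\Delta(q_t,u)=(t-t_0)^2+l_u(t),\qquad l_u\text{ affine and nonnegative on }[t_-,t_+]. \tag{2}
$$

Indeed, $l_u$ is the squared distance from $v$ to the line plus $\Delta(q_t,u)-\|q_t-v\|^2$. The latter is affine in $t$ and is nonnegative on $V_v$.

Let $A=\{p\ge2/3\}$ and $B=\{p\le1/3\}$, and let $W$ be the rest of the segment. We will prove

$$
\min\{\nu(A),\nu(B)\}\le1387\Lambda^2\,\nu(W). \tag{3}
$$

**One side of $t_0$.** Let $I=[\alpha,\alpha']$ be a subinterval whose interior avoids $t_0$. For interior points $x<y$,

$$
1+\chi(x,y)=\frac{y-\alpha}{x-\alpha}\cdot\frac{\alpha'-x}{\alpha'-y}.
$$

A nonnegative affine function on $I$ is a nonnegative combination of $t-\alpha$ and $\alpha'-t$. Its values at $x$ and $y$ are therefore within a factor $1+\chi$. This applies to every $l_u$ and to $|t-t_0|$. By (2), $\rho(q_x,q_y)\le2\chi(x,y)$, and Lemma A.1 gives $\chi\ge1/(6\Lambda)$ between $A\cap I$ and $B\cap I$. It follows that

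$$
\min\{\nu(A\cap I),\nu(B\cap I)\}\le18\Lambda\,\nu(W\cap I). \tag{4}
$$

This is immediate if $\nu(W\cap I)$ is at least the minimum. Otherwise $\nu(I)$ is at most three times the larger of the two masses, and cross-ratio isoperimetry gives (4).

If $t_0\notin(t_-,t_+)$, then (4) proves (3). Otherwise apply (4) to $I_-=[t_-,t_0]$ and $I_+=[t_0,t_+]$. If the same set attains the minimum on both sides, adding the two bounds proves (3). In the remaining case, by symmetry, $B$ attains it on $I_-$ and $A$ on $I_+$. Then

$$
Y=W\cup(B\cap I_-)\cup(A\cap I_+)\quad\text{satisfies}\quad\nu(Y)\le19\Lambda\,\nu(W). \tag{5}
$$

**Reflection across $t_0$.** Let $r=\min\{t_0-t_-,t_+-t_0\}$ and $0<h\le r/(12\Lambda)$. At the two points $t_0\pm h$, the quadratic term of (2) is equal, and each $l_u$ changes by a factor of at most $(r+h)/(r-h)$. Hence

$$
\rho(q_{t_0-h},q_{t_0+h})\le\frac{2h}{r-h}<\frac1{3\Lambda}.
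$$

We cannot have both $t_0-h\in A$ and $t_0+h\in B$, so one of the two points lies in $Y$.

The function $g(h)=\min\{f(t_0-h),f(t_0+h)\}$ is even and log-concave, hence nonincreasing for $h\ge0$. Therefore

$$
\nu(Y)\ge\int_0^{r/(12\Lambda)}g\ \ge\ \frac1{12\Lambda}\int_0^rg .
$$

Let $m=\min\{\nu(I_-),\nu(I_+)\}$, and let $\Psi$ be the distribution function of $\nu$. The function $f\circ\Psi^{-1}$ is nonnegative on $(0,1)$. It is concave, because its derivative $(\ln f)'\circ\Psi^{-1}$ is nonincreasing. Within $m/2$ of $\Psi(t_0)$, it therefore lies between $f(t_0)/2$ and $3f(t_0)/2$.

Consequently, on each side of $t_0$, the adjacent interval of mass $m/2$ has length at least $m/(3f(t_0))$ and density at least $f(t_0)/2$. Thus $\int_0^rg\ge m/6$, and $m\le72\Lambda\,\nu(Y)$. Since $A\subseteq I_-\cup Y$ and $B\subseteq I_+\cup Y$,

$$
\min\{\nu(A),\nu(B)\}\le m+\nu(Y)\le73\Lambda\,\nu(Y).
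$$

Together with (5), this proves (3).

**Conclusion.** Let $D=\int p(1-p)\,d\nu$. Then $\nu(W)\le\frac92D$. Also $\int p\,d\nu\le\nu(A)+3D$ and $\int(1-p)\,d\nu\le\nu(B)+3D$. By (3), the smaller integral is at most $(6242\Lambda^2+3)D\le\Gamma D$. This contradicts the choice of $\nu$. ∎

## Appendix B: From Cells to Top-k Recall

### B.1 Random convex cells

For $k>1$, the set of queries with $v\in N_k(q)$ need not be convex. We cover it by random convex sets, which are used only in the analysis.

Let $Z$ contain each corpus point independently with probability $1/(8k)$. Let $C_v$ consist of the $q\in V_v$ for which no point of $Z$ ranks ahead of $v$. It is an intersection of open or closed halfspaces. If $q\in V_v$ ranks $v$ in position $i$, then $\Pr_Z[q\in C_v]=(1-\frac1{8k})^{i-1}$. Summing geometric series gives

$$
\mathbb E_Z\sum_v\mu(C_v)\le8k,\qquad
\mathbb E_Z\sum_v\mu\{q\in C_v:v\notin N_K(q)\}\le8ke^{-K/(8k)}. \tag{6}
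$$

**Lemma B.1.** *Let $\phi,\psi$ be bounded nonnegative functions that do not depend on $Z$ and vanish unless $v\in N_k(q)$. With integrals taken against $\mu$,*

$$
\int\phi\le\frac87\,\mathbb E_Z\int_{C_v}\phi,\qquad
\min\Big\{\int\phi,\int\psi\Big\}\le4\,\mathbb E_Z\min\Big\{\int_{C_v}\phi,\int_{C_v}\psi\Big\}.
$$

*Proof.* Each relevant query lies outside $C_v$ with probability at most $1/8$, which proves the first claim. By Markov's inequality, each integral loses more than half its value with probability at most $1/4$. So with probability at least $1/2$, both retain half. ∎

If $s_v\ge\delta\pi_v$, then $\min\{s_v,m_v\}\ge\delta m_v$. Therefore

$$
\mathrm{miss}\le\mathrm{blind}_\delta+\frac1{\delta k}\sum_v\min\{s_v,m_v\}. \tag{7}
$$

### B.2 Proof of Theorem 1

Let $p_v(q)=\Pr[v\in O\mid q]$ and $f_v=\pi_v-m_v$. Write $L=\operatorname{top}_K(q,O\cup O'\cup O_0)$. By Lemmas B.1 and A.2,

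$$
\min\{f_v,m_v\}\le4\Gamma\,\mathbb E_Z\int_{C_v}p_v(1-p_v)\,d\mu
=4\Gamma\,\mathbb E_Z\Pr[q\in C_v,\ v\in O'\setminus O].
$$

If $v\in O'\setminus O$ and $v\in N_K(q)$, then $v\in L\setminus O$. Summing over $v$ and using (6),

$$
\sum_v\min\{f_v,m_v\}\le4\Gamma k\big(\mathrm{loss}+8e^{-K/(8k)}\big).
$$

Next, $\min\{s_v,m_v\}\le\min\{f_v,m_v\}+(s_v-f_v)_+$, and

$$
(s_v-f_v)_+\le\Pr[v\in N_k(q),\ v\in O_0\setminus O]\le\Pr[v\in L\setminus O].
$$

The last terms sum to $k\cdot\mathrm{loss}$. Since $4\Gamma+1\le5\Gamma$, inequality (7) completes the proof. ∎

### B.3 Proof of Corollary 1

Given the past, the expectation of $\ell_t(\mathcal A_t)$ is the self-label loss of $\mathcal A_t$. Apply Theorem 1 conditionally and average over $t$.

For any label $L_t$ and any run $O^*$ of $\mathcal A^*$, the set $\operatorname{top}_K(q_t,L_t\cup O^*)$ contains $\operatorname{top}_K(q_t,X)\cap O^*$. So at most $|\operatorname{top}_K(q_t,X)\setminus O^*|$ of its members lie outside $O^*$. Hence $\mathbb E\sum_t\ell_t(\mathcal A^*)\le Te^*$, and the regret hypothesis gives the claim. ∎

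## Appendix C: Analysis of RELAY

### C.1 The buffer graph of a vector

Condition on the allocation. There are at most $n+b\lceil n/b\rceil\le3n$ buffers. Which buffers a probe opens does not depend on their contents. Fix a graph $G^*$ attaining $\mathrm{opt}$, and put

$$
\varepsilon'=\varepsilon\delta,\qquad \tau=\frac{\varepsilon'k}{2304\,\Gamma nM},\qquad j=\Big\lceil\log_2\frac{128}{\varepsilon'}\Big\rceil .
$$

Fix $Z$ and $v$. Call a buffer *eligible* if its owner is $v$ or an in-neighbor of $v$ in $G^*$. A probe's *representative* $a$ is the first eligible buffer that it opens, in a fixed order. If there is none, set $a=\bot$. For two independent probes on one query, define

$$
w(x,y)=\Pr[q\in C_v,\ a=x,\ a'=y],\qquad w(x)=\sum_yw(x,y).
$$

Let $\Omega=\{x:w(x)>0\}$, and extend $w$ to sets by summation. Then $w$ is symmetric and $w(\Omega)=\mu(C_v)$. The representative is the output of a noisy search. Lemma A.2 with $p(q)=\Pr[a\in S\mid q]$ therefore gives

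$$
\min\{w(S),w(\Omega\setminus S)\}\le\Gamma\,w(S,\Omega\setminus S)\qquad\text{for all }S\subseteq\Omega. \tag{8}
$$

Call $x$ *heavy* if $x\ne\bot$ and $w(x)\ge\tau$. For heavy $x,y$, let

$$
\tilde w(x,y)=\Pr[q\in C_v,\ v\in N_K(q),\ a=x,\ a'=y],
$$

and let $\tilde w=0$ on all other pairs. Write $\beta_v=\sum_{x,y}(w-\tilde w)(x,y)$ for the discarded weight. If $n_v$ buffers are eligible, then

$$
\beta_v\le\mu\{q\in C_v:v\notin N_K(q)\}+2\Pr\big[v\in N_K(q)\setminus G^*[U(q)]\big]+2\tau n_v .
$$

Since $\sum_vn_v\le3n(M+1)\le6nM$, inequality (6) gives

$$
\mathbb E_Z\sum_v\beta_v\le8ke^{-K/(8k)}+2k\cdot\mathrm{opt}+12\tau nM. \tag{9}
$$

### C.2 An expanding core

**Lemma C.1.** *If $\mu(C_v)>12\Gamma\beta_v$, there is a set $Q\subseteq\Omega$ of heavy buffers with $w(\Omega\setminus Q)\le4\Gamma\beta_v$ and*

$$
\tilde w(S,Q\setminus S)\ge\frac{\min\{w(S),w(Q\setminus S)\}}{4\Gamma}\qquad\text{for all }S\subseteq Q .
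$$

*Proof.* Start with $Q=\Omega$. While some $S\subseteq Q$ has $w(S)\le w(Q)/2$ and $\tilde w(S,Q\setminus S)<w(S)/(4\Gamma)$, remove $S$ from $Q$. The removed set $P=\Omega\setminus Q$ always satisfies $\tilde w(P,Q)\le w(P)/(4\Gamma)$.

Suppose $w(P)\le w(\Omega)/3$ before a removal. Afterward $w(P)\le2w(\Omega)/3$, so (8) gives

$$
\tfrac12w(P)\le\Gamma\,w(P,Q)\le\tfrac14w(P)+\Gamma\beta_v .
$$

Thus $w(P)\le4\Gamma\beta_v\le w(\Omega)/3$, and the induction continues. At termination the expansion bound holds, by symmetry of $\tilde w$.

An element $x$ that is not heavy has a zero row in $\tilde w$. Hence $0<w(x)\le\beta_v\le w(Q)/2$. If $x$ remained in $Q$, the set $\{x\}$ could still be removed. ∎

**Lemma C.2.** *Suppose some buffer of $Q$ contains $v$ after $T/2$ training queries. Conditional on that history, all buffers of $Q$ contain $v$ after $T$ queries with probability at least $1-2^{-j}$.*

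*Proof.* Let $S\subseteq Q$ be the buffers that currently contain $v$. With probability at least $\tilde w(S,Q\setminus S)$, the next query has $v\in N_K(q)$, the first probe opens a buffer of $S$, and the second opens one of $Q\setminus S$. Then $v$ belongs to the label, and $S$ grows.

By Lemma C.1, this probability is at least $\tau\min\{|S|,|Q\setminus S|\}/(4\Gamma)$. From any nonempty $S$, the expected time to fill $Q$ is therefore at most

$$
t_1=\frac{8\Gamma}{\tau}\,(1+\ln(3n)).
$$

By Markov's inequality, each block of $\lceil2t_1\rceil$ queries fills $Q$ with conditional probability at least $1/2$. For large enough $c$, (1) gives $T/2\ge j\lceil2t_1\rceil$. ∎

Once $Q$ is filled, a probe whose representative lies in $Q$ finds $v$. The probability that $q\in C_v$ and the probe misses $v$ is then at most $4\Gamma\beta_v$.

### C.3 Proof of Theorem 2

Let $s_v^Z$ and $m_v^Z$ be defined like $s_v$ and the trained index's $m_v$, with the additional event $q\in C_v$. We claim that, in expectation over training,

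$$
\mathbb E\min\{s_v^Z,m_v^Z\}\le12\Gamma\beta_v+\frac2T+2^{-j}\mu(C_v). \tag{10}
$$

This is immediate if $s_v^Z\le12\Gamma\beta_v$. Otherwise Lemma C.1 applies. A training query places $v$ in a buffer of $Q$ whenever $v\in N_k(q)\cap O_0(q)$ and $a\in Q$. This has probability at least $s_v^Z-4\Gamma\beta_v\ge\frac23s_v^Z$.

Failure to do so in the first $T/2$ queries contributes at most $s_v^Ze^{-s_v^ZT/3}\le2/T$ to (10). Failure in Lemma C.2 contributes at most $2^{-j}\mu(C_v)$. In all other cases $m_v^Z\le4\Gamma\beta_v$. This proves (10).

The trained index does not depend on $Z$. Lemma B.1, with (6), (9), and (10), gives

$$
\mathbb E\sum_v\min\{s_v,m_v\}\le96\Gamma k\cdot\mathrm{opt}+384\Gamma ke^{-K/(8k)}+576\Gamma\tau nM+\frac{8n}T+32k\,2^{-j}. \tag{11}
$$

Each of the last four terms is at most $\varepsilon'k/4$, by the choices of $K$, $\tau$, and $j$, and because $T\ge1/\tau$. Inequality (7) gives the miss bound.

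For the scanning cost, let $P_u=\Pr[u\in U(q)]$. A probe opens a given buffer of $u$ with probability $P_u/(1+c_u)$. Given the allocation, that buffer's expected size never exceeds $1+2KTP_u/(1+c_u)$. The count $c_u$ is binomial with $\lceil n/b\rceil$ trials and success probability $P_u$, so

$$
\mathbb E\Big[\frac{P_u}{1+c_u}\Big]\le\frac1{\lceil n/b\rceil+1}\le\frac bn .
$$

A new probe chooses its buffers independently of their contents. Since $\sum_uP_u\le b$, it scans at most $b+2b^2KT/n$ entries in expectation. ∎

### C.4 Proof of Theorem 4

For large enough $c$ we have $T_0\le T/2$. If $\mu(C_v)\le12\Gamma\beta_v$, then $m_v^Z\le12\Gamma\beta_v$. Otherwise each exactly labeled query places $v$ in a buffer of $Q$ with probability at least

$$
\Pr[q\in C_v,\ v\in N_K(q),\ a\in Q]\ge\mu(C_v)-\beta_v-4\Gamma\beta_v\ge\mu(C_v)/2 .
$$

Since $xe^{-xT_0/2}\le1/T_0$, Lemma C.2 gives, in both cases,

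$$
\mathbb E\,m_v^Z\le12\Gamma\beta_v+\frac1{T_0}+2^{-j}\mu(C_v).
$$

Apply the first inequality of Lemma B.1 and sum over $v$. The middle term contributes at most $8n/(7T_0)\le\varepsilon k$. The other two contribute at most $96\Gamma k\cdot\mathrm{opt}+\varepsilon k$, as in (11). The scanning bound did not depend on the seed source. ∎

## Appendix D: Proof of Theorem 3

**The instances.** Let $m=2^{r-1}$ and $n=3m$. In $\mathbb R^r\times\mathbb R^m$, the corpus consists of

$$
u_x=(x/\sqrt{2r},\,0)\quad(x\in\{\pm1\}^r),\qquad v_i=(0,\,e_i)\quad(1\le i\le m).
$$

Let $\phi$ map each half-cube $\{x_1=1\}$ and $\{x_1=-1\}$ bijectively onto $\{1,\dots,m\}$. The first bijection is public. The second is hidden and uniformly random. The workload is uniform on the $2m$ queries $q_x=(x/\sqrt{2r},\,e_{\phi(x)})$.

The squared distance from $q_x$ is $1/2$ to $v_{\phi(x)}$ and $5/2$ to every other $v_i$. To $u_y$ it is $1+2\operatorname{Ham}(x,y)/r$, where $\operatorname{Ham}$ is Hamming distance. With $\sigma^2=1/4$, we have $N_K(q_x)=\{v_{\phi(x)}\}$ for every $K$.

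The locator starts at a fixed cube node. For each coordinate in turn, it selects between its current node and the node with that coordinate flipped. So $H=r$. Set $\eta=1/(2r^2)$.

The two values of $\Delta$ in a selection differ by $2/r$ and are at most $13/4$, so their logarithms differ by at least $1/(2r)$. Each selection therefore errs with probability at most $e^{-r}$. The locator outputs $u_x$ with probability at least $1-re^{-r}\ge1/2$. The edges $u_x\to v_{\phi(x)}$ show that $\mathrm{opt}\le re^{-r}$, while $\Gamma=6400r^5$.

The seed source runs the locator. If it ends at $u_y$ with $y_1=1$, the source returns $v_{\phi(y)}$. Otherwise it returns $u_y$. Each $v_i$ is the neighbor of one public query and one hidden query, so $s_{v_i}\ge\pi_{v_i}/4$. Hence $\mathrm{blind}_{1/4}=0$.

**The lower bound.** Give the learner the corpus and the index $x$ of each query for free. Every distance is then either known or equivalent to a test "$\phi(x)=i$?" for a hidden $x$.

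Run the training procedure, serve each of the $m$ hidden queries from the trained state, and test each answer. Omit repeated tests. The expected number of tests is $o(m^2)$. So for large $m$, it exceeds $R=\lfloor m^2/100\rfloor$ with probability at most $1/10$.

Fix all randomness except the hidden bijection. The execution up to the $(m/2)$th positive test is determined by the positions of the positive tests, and it fixes $m/2$ values of the bijection. The probability of $m/2$ positives among the first $R$ tests is therefore at most

$$
\binom R{m/2}\frac{(m/2)!}{m!}\le\Big(\frac{4eR}{m^2}\Big)^{m/2}\le\frac1{10}
$$

for large $m$. Every correct answer corresponds to a distinct positive test. So with probability at least $4/5$, the learner misses at least $m/2$ hidden queries, which is a quarter of the workload. Its expected miss rate is at least $1/5$. ∎
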